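\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\Id}{{\rm I}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\frk}{\operatorname{frk}}
\newcommand{\fspan}{\operatorname{fspan}}
\newcommand{\rowspan}{\operatorname{rowspan}}
\newcommand{\Kxx}{K_{\!X\!X}}
\newcommand{\Kxz}{K_{\!X\!Z}}
\newcommand{\Kzz}{K_{\!Z\!Z}}
\newcommand{\Kzx}{K_{\!Z\!X}}

\title{Cross-Kernels by Orthogonal Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kir\'aly, Kreuzer and Theran showed that the polynomial kernel matrix of a
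data set~$X$ factors as $\Kxx=\Kxz\Kzz^+\Kzx$ precisely when the feature span
of~$Z$ contains that of~$X$. We prove both implications by one substitution.
The proof uses an orthogonal splitting of the data features and the defining
equation $GG^+G=G$ of the pseudoinverse. It needs neither (a) a rank criterion
nor (b) the pseudoinverse formula for an orthogonal projector. We also give a
short proof of the accompanying theorem on cross-kernels and vanishing ideals,
and correct an exponent in its statement.
\end{abstract}

\section{Introduction}

Ever since Williams and Seeger~\cite{WS} brought the Nystr\"om method to
machine learning, large kernel matrices $\Kxx=(k(x_i,x_j))_{ij}$ have been
replaced by products of thinner ones. Kir\'aly, Kreuzer and Theran~\cite{KKT}
built their Ideal PCA algorithm on the \emph{cross-kernel matrix}
$\Kxz=(k(x_i,z_j))_{ij}$, where the points $z_j$ may lie outside the data set.
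Their main theorem \cite[Theorem~3.4]{KKT} says that
\begin{equation}\label{Eq:main}
\Kxx=\Kxz\,\Kzz^+\,\Kzx
\end{equation}
holds if and only if the feature vector of every $x_i$ is a linear combination
of the feature vectors of the~$z_j$. Here $\Kzz^+$ is the Moore--Penrose
pseudoinverse. Two routes to this statement are standard:

{\bf (A)} One can count ranks. The proof in~\cite{KKT} forms the kernel matrix
of all the points together and applies a rank criterion for exact
factorization. Criteria of this kind are also found in \cite{KMT},
\cite[Theorem~5.5]{HH} and \cite[Theorem~3.1]{Hamm}.

{\bf (B)} One can use the \emph{projector formula}, which says that
$B^\top(BB^\top)^+B$ is the orthogonal projector~$P$ onto the row span of a
matrix~$B$. This turns the error in~\eqref{Eq:main} into a matrix
$A(I-P)A^\top$, which is then factored using that $I-P$ is symmetric and
idempotent. This is the simplest earlier argument we know. It appears in
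Gittens~\cite[proof of Theorem~1]{Gittens} and is the basis of what is now
called the Gram correspondence \cite[Sec.~5.4.1]{CEMT}. See
\cite[Lemma~1]{HOL} for a kernel version, and
\cite[Proposition~5.1, Lemma~7.1]{FGK} for an operator version in terms of
generalized Schur complements.

\medskip
This note contributes the following:

{\bf (1)} We prove the main theorem (Theorem~\ref{Thm:main}) directly from the
definitions, with no auxiliary lemma and no separate treatment of the two
implications.

{\bf (2)} We prove the companion result on the data manifold
\cite[Theorem~3.3]{KKT} by evaluating polynomials at the points~$z_j$
(Theorem~\ref{Thm:cert}). Its last part is misprinted in~\cite{KKT}; we give a
counterexample to the printed form and prove the correct one.

\medskip
Before turning to the statements, we compare the arguments. Complete proofs
are in the appendix.

{\bf Why ranks are a detour.}
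A rank criterion decides whether \emph{all} blocks of the joint kernel matrix
are reproduced, whereas \eqref{Eq:main} concerns one block. For the symmetric
matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, cut into
blocks of size one, \eqref{Eq:main} holds although the whole matrix has
rank~$2$ and its diagonal blocks have rank~$0$. So the ``only if'' part of
route~(A) needs a further step that uses positivity. That step is not written
out in~\cite{KKT}.

{\bf Why the projector formula can be dropped.}
Route~(B) first identifies the projection of the data features by a closed
formula. But only the \emph{existence} of this projection matters. Let $C$ be
any matrix of coefficients expressing it in the features of the~$z_j$. Then
$\Kxz=C\Kzz$. Hence the pseudoinverse in~\eqref{Eq:main} stands between two
copies of~$\Kzz$, where it cancels by definition. We never solve for~$C$. No
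singular value decomposition or matrix square root occurs, and three of the
four Penrose equations~\cite{Penrose} go unused. The projector formula comes
out afterwards as a special case (Remark~\ref{Rem:cons}.c).

{\bf What is borrowed.}
The description of the error as a Gram matrix of residuals is known from the
work cited under~(B). The device of splitting a vector and cancelling a
generalized inverse comes from the theory of linear models, where it gives a
cancellation rule on the way to the projector formula; see
\cite[Appendix~B]{Christensen} and, for such rules in general,~\cite{RM}. Our
simplification consists in applying it to both outer factors
of~\eqref{Eq:main} at once, so that the cancellation rule, the projector
formula and the factoring of $I-P$ all become unnecessary. The gain over~(B)
lies in these prerequisites: a reader who takes the projector formula for
granted will find the two calculations similar in length.

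\section{Polynomials as feature vectors}

We recall the duality of \cite{KKTdual,KKT}, in coordinates which make
polynomials and feature vectors elements of one space. All vectors are rows.
Fix $d\ge1$ and $\theta>0$, and let $\R[\vt]_{\le d}$ be the space of
polynomials of degree at most~$d$ in $\vt=(t_1,\dots,t_n)$. Its dimension is
$m=\binom{n+d}{d}$. The multinomial theorem provides numbers $\gamma_\alpha>0$
such that the inhomogeneous polynomial kernel on~$\R^n$ is
\[
k(x,y)=(\theta\langle x,y\rangle+1)^d
=\sum_{|\alpha|\le d}\gamma_\alpha^2\,x^\alpha y^\alpha
=\langle\Phi(x),\Phi(y)\rangle,
\qquad \Phi(x)=(\gamma_\alpha x^\alpha)_{|\alpha|\le d}\in\R^m .
\]

\begin{Def}
Let $S\subseteq\R^n$.\\
(a) Its {\it feature span} $\fspan(S)$ is the linear span of $\Phi(S)$, and its
{\it feature rank} is $\frk(S)=\dim\fspan(S)$.\\
(b) We write $\Id(S)_{\le d}$ for the space of all $f\in\R[\vt]_{\le d}$ which
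vanish on~$S$.
\end{Def}

The scalar product on $\R[\vt]_{\le d}$ used in~\cite{KKT} is the one for which
the polynomials $\gamma_\alpha\vt^\alpha$ form an orthonormal basis. We
identify each polynomial with its coordinate row in this basis.

\begin{Prop}\label{Prop:dual}
Under this identification, $k(x,\vt)=\Phi(x)$ and
$f(x)=\langle f,\Phi(x)\rangle$ for all $x\in\R^n$ and $f\in\R[\vt]_{\le d}$.
For every $S\subseteq\R^n$ we have $\Id(S)_{\le d}=\fspan(S)^\perp$ and
$\Id(S)_{\le d}^\perp=\fspan(S)$.
\end{Prop}

\section{Cross-kernel matrices and feature spans}

We keep the setting of~\cite{KKT}. Thus $\calX\subseteq\calZ\subseteq\R^n$ are
common zero sets of polynomials of degree at most~$d$, and we are given lists
of points $X=(x_1,\dots,x_N)$ in~$\calX$ and $Z=(z_1,\dots,z_M)$ in~$\calZ$.
Repetitions are allowed.

\begin{Def}
Let $A\in\R^{N\times m}$ have the rows $\Phi(x_i)$, and let
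$B\in\R^{M\times m}$ have the rows $\Phi(z_j)$. The {\it kernel} and
{\it cross-kernel matrices} are
\[
\Kxx=AA^\top,\qquad \Kzz=BB^\top,\qquad \Kxz=AB^\top=\Kzx^\top .
\]
\end{Def}

\begin{Def}
(a) The list $X$ {\it feature-spans} $\calX$ if $\fspan(X)=\fspan(\calX)$, and
likewise for $Z$ and~$\calZ$.\\
(b) The list $Z$ is {\it feature independent} if the rows of~$B$ are linearly
independent.
\end{Def}

The first theorem lists what $\Kxz$ knows about the data manifold. For
$c\in\R^M$ we put $f_c=\sum_j c_j\,k(z_j,\vt)$.

\begin{Thm}\label{Thm:cert}
Suppose that $\fspan(X)\subseteq\fspan(Z)$.\\
(a) {\rm (Rank)} The rank of $\Kxz$ is $\frk(X)$. This equals $\frk(\calX)$
when $X$ feature-spans~$\calX$.\\
(b) {\rm (Certificate)} Let $y\in\R^n$ satisfy $\Phi(y)\in\fspan(Z)$. Then
\[
\Phi(y)\in\fspan(X)\iff (k(y,z_1),\dots,k(y,z_M))\in\rowspan\Kxz .
\]
When $X$ feature-spans $\calX$, these conditions are equivalent to
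$y\in\calX$.

\smallskip\noindent
Now let $X$ feature-span $\calX$, let $Z$ feature-span $\calZ$, and let
$f\in\Id(\calZ)_{\le d}^\perp$. Then $f=f_c$ for some $c\in\R^M$, and every
such~$c$ has the following properties.\\
(c) {\rm (Nullspace)} We have $f\in\Id(\calX)_{\le d}$ if and only if
$\Kxz\,c^\top=0$.\\
(d) {\rm (Range)} We have $f\in\Id(\calX)_{\le d}^\perp$ if and only if
$c\Kzz\in\rowspan\Kxz$. For feature independent~$Z$, this is equivalent to
each of
\[
c\in\rowspan(\Kxz\Kzz^{-1})
\qquad\text{and}\qquad
c\Kzz^{1/2}\in\rowspan(\Kxz\Kzz^{-1/2}).
\]
\end{Thm}

{\bf The exponent in part (d).}
The condition printed in \cite[Theorem~3.3.d]{KKT} is
$c\in\rowspan(\Kxz\Kzz^{-1/2})$, while the proof given there arrives at the
exponent~$-1$. The printed condition is incorrect. Take $n=d=1$,
$\calX=\{0\}$, $\calZ=\R$, $X=(0)$ and $Z=(0,1)$. Since $\Phi(0)=(1,0)$ and
$\Phi(1)=(1,\sqrt\theta)$ form a basis of~$\R^2$, all hypotheses hold. The
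polynomial $f=1=k(0,\vt)$ lies in $\Id(\calX)_{\le1}^\perp$, and its only
coefficient vector is $c=(1,0)$. Here $\Kxz=(1,1)=c\Kzz$, so the printed
condition says that $c$ is a multiple of $c\Kzz^{1/2}$. Then $c$ would be an
eigenvector of~$\Kzz^{1/2}$, hence of~$\Kzz$, contradicting $c\Kzz=(1,1)$.

\medskip
We come to the main theorem. Its proof uses none of the preceding results.

\begin{Thm}\label{Thm:main}
The equality $\Kxx=\Kxz\Kzz^+\Kzx$ is equivalent to the inclusion
$\fspan(X)\subseteq\fspan(Z)$. Both are true whenever $Z$
feature-spans~$\calZ$.
\end{Thm}

\section{Consequences for kernel learning}

The proof of Theorem~\ref{Thm:main} computes the error for arbitrary $X$
and~$Z$. If the $i$-th row of~$R$ is the component of $\Phi(x_i)$ orthogonal
to $\fspan(Z)$, it gives
\begin{equation}\label{Eq:error}
\Kxx-\Kxz\Kzz^+\Kzx=RR^\top .
\end{equation}
Several familiar facts can be read off from this calculation.

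\begin{Rem}\label{Rem:cons}
(a) Any matrix $W$ with $\Kzz W\Kzz=\Kzz$ may replace $\Kzz^+$
in~\eqref{Eq:error} and in Theorem~\ref{Thm:main}, since no other property is
used. It need not be symmetric.\\
(b) The calculation is valid for any two real matrices $A,B$ with equally many
columns. So \eqref{Eq:error} and Theorem~\ref{Thm:main} hold for every real
positive semidefinite kernel: take orthonormal coordinates on the span of the
$N+M$ feature vectors. If $\delta_i$ is the distance from $\Phi(x_i)$ to
$\fspan(Z)$, then the error in position $(i,j)$ is at most $\delta_i\delta_j$
in absolute value, with equality for $i=j$ (compare \cite[Sec.~3]{HOL}). Hence
exactness can be tested on the diagonal.\\
(c) Let $A=I$, and let $P$ be the orthogonal projector onto the row span
of~$B$. Then $R=I-P$, and \eqref{Eq:error} becomes the projector formula
$B^\top(BB^\top)^+B=P$.\\
(d) For feature independent~$Z$, the rows of $\Kzz^{-1/2}B$ are an orthonormal
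basis of $\fspan(Z)$, in which $f_c$ has the coordinates $c\Kzz^{1/2}$. In the
situation of Theorem~\ref{Thm:cert}.d, the matrix $\Kxz\Kzz^{-1/2}$ decomposed
by Ideal PCA therefore does have $\Id(\calX)_{\le d}^\perp$ as its row span,
provided that its rows are read in this basis.
\end{Rem}

{\small
\begin{thebibliography}{99}

\bibitem{CEMT}
C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp.
\newblock Linear algebra at exponential scale via tensor network dimension
reduction.
\newblock arXiv:2606.15350, 2026.

\bibitem{Christensen}
R.~Christensen.
\newblock \emph{Plane Answers to Complex Questions: The Theory of Linear
Models}.
\newblock Springer, New York, fourth edition, 2011.

\bibitem{FGK}
J.~Friedrich, M.~G\"unther, and L.~Klotz.
\newblock A generalized Schur complement for nonnegative operators on linear
spaces.
\newblock \emph{Banach Journal of Mathematical Analysis}, 12(3):617--633, 2018.
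arXiv:1708.01545.

\bibitem{Gittens}
A.~Gittens.
\newblock The spectral norm error of the na\"ive Nystr\"om extension.
\newblock arXiv:1110.5305, 2011.

\bibitem{Hamm}
K.~Hamm.
\newblock Generalized pseudoskeleton decompositions.
\newblock arXiv:2206.14905, 2022.

\bibitem{HH}
K.~Hamm and L.~Huang.
\newblock Perspectives on CUR decompositions.
\newblock arXiv:1907.12668, 2019.

\bibitem{HOL}
S.~Hayakawa, H.~Oberhauser, and T.~Lyons.
\newblock Sampling-based Nystr\"om approximation and kernel quadrature.
\newblock In \emph{Proceedings of the 40th International Conference on Machine
Learning}, PMLR 202, 2023. arXiv:2301.09517.

\bibitem{KKTdual}
F.~J. Kir\'aly, M.~Kreuzer, and L.~Theran.
\newblock Dual-to-kernel learning with ideals.
\newblock arXiv:1402.0099, 2014.

\bibitem{KKT}
F.~J. Kir\'aly, M.~Kreuzer, and L.~Theran.
\newblock Learning with cross-kernels and Ideal PCA.
\newblock arXiv:1406.2646, 2014.

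\bibitem{KMT}
S.~Kumar, M.~Mohri, and A.~Talwalkar.
\newblock On sampling-based approximate spectral decomposition.
\newblock In \emph{Proceedings of the 26th International Conference on Machine
Learning}, 2009.

\bibitem{Penrose}
R.~Penrose.
\newblock A generalized inverse for matrices.
\newblock \emph{Proceedings of the Cambridge Philosophical Society},
51:406--413, 1955.

\bibitem{RM}
C.~R. Rao and S.~K. Mitra.
\newblock \emph{Generalized Inverse of Matrices and its Applications}.
\newblock Wiley, New York, 1971.

\bibitem{WS}
C.~K.~I. Williams and M.~Seeger.
\newblock Using the Nystr\"om method to speed up kernel machines.
\newblock In \emph{Advances in Neural Information Processing Systems 13}, 2001.

\end{thebibliography}
}

\section*{Appendix}

\begin{proof}[Proof (of Proposition~\ref{Prop:dual})]
The polynomial
$k(x,\vt)=\sum_\alpha(\gamma_\alpha x^\alpha)\,\gamma_\alpha\vt^\alpha$ has the
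coordinate row $\Phi(x)$. A polynomial
$f=\sum_\alpha v_\alpha\,\gamma_\alpha\vt^\alpha$ takes the value
$\sum_\alpha v_\alpha\gamma_\alpha x^\alpha=\langle f,\Phi(x)\rangle$ at~$x$.
So $f$ vanishes on~$S$ exactly when it is orthogonal to $\fspan(S)$. Taking
orthogonal complements in~$\R^m$ gives the last equality.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{Thm:cert})]
The evaluation map $v\mapsto vB^\top$ has kernel $\fspan(Z)^\perp$, so it is
injective on $\fspan(Z)$. It sends the rows of~$A$ to the rows of~$\Kxz$.
Hence it maps the subspace $\fspan(X)$ of $\fspan(Z)$ isomorphically onto
$\rowspan\Kxz$. This proves~(a), and shows that every $v\in\fspan(Z)$ satisfies
\begin{equation}\label{Eq:test}
v\in\fspan(X)\iff vB^\top\in\rowspan\Kxz .
\end{equation}

For~(b), put $v=\Phi(y)$ in~\eqref{Eq:test}. If $\Phi(y)\in\fspan(\calX)$,
then the polynomials of degree at most~$d$ defining~$\calX$ vanish at~$y$ by
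Proposition~\ref{Prop:dual}, so $y\in\calX$. Conversely, $y\in\calX$ gives
$\Phi(y)\in\fspan(\calX)$ by definition.

Under the hypotheses of (c) and~(d), Proposition~\ref{Prop:dual} yields
$f\in\fspan(Z)$, that is, $f=cB=f_c$ for some~$c$. It also yields
$\Id(\calX)_{\le d}=\fspan(X)^\perp$ and
$\Id(\calX)_{\le d}^\perp=\fspan(X)$. Now (c) follows from
$Af^\top=\Kxz\,c^\top$, and the first claim of~(d) is \eqref{Eq:test} for
$v=cB$. If $Z$ is feature independent, then $\Kzz$ is positive definite, and
multiplying on the right by $\Kzz^{-1}$ or $\Kzz^{-1/2}$ gives the other two
forms.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{Thm:main})]
Split each row of~$A$ into a combination of the rows of~$B$ and a vector
orthogonal to them:
\[
A=CB+R,\qquad RB^\top=0 .
\]
Then $\Kxz=C\Kzz$ and $\Kxx=C\Kzz C^\top+RR^\top$. Therefore
\[
\Kxz\Kzz^+\Kzx \;=\; C\,\Kzz\Kzz^+\Kzz\,C^\top \;=\; C\Kzz C^\top
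\;=\; \Kxx-RR^\top .
\]
The diagonal entries of $RR^\top$ are the squared lengths of the rows of~$R$.
So the equality holds if and only if $R=0$, which means
$\fspan(X)\subseteq\fspan(Z)$. If $Z$ feature-spans~$\calZ$, this inclusion
holds because every $x_i$ lies in~$\calZ$.
\end{proof}

\end{document}
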